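# Counting the faces needed for stability in minimum risk recourse programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a two-stage minimum risk problem with complete linear recourse is known to be Lipschitz continuous with respect to the discrepancy over polyhedra with $k$ faces, provided that $k$ is large enough. We determine how far $k$ can be reduced. Let the first-stage feasible set be compact, and let $r\ge1$ be the dimension of the span of the dual feasible region of the second stage. Unless the risk is identically one, a Lipschitz estimate for all pairs of distributions holds if and only if $k\ge r$. Our main result concerns $k<r$ and regular reference distributions, such as non-degenerate normal ones, under which the minimum risk is less than one. The largest change in the optimal value caused by a perturbation of discrepancy at most $\varepsilon$ then has the exact order
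$$\varepsilon\,(\log(1/\varepsilon))^{2\lceil (r-k)/2\rceil}.$$
The lower bound holds for every such problem. A special case is a sharp form of the Cramér–Wold theorem for the Kolmogorov distance to a regular distribution.

*Keywords:* Stochastic Programming; Minimum Risk; Stability; Discrepancy; Cramér–Wold Theorem.

# 1 Introduction

The distribution used to solve a stochastic program is usually an estimate or a discrete approximation of the true one. Stability theory describes which features of the distribution must be reproduced if the optimal value is to be approximately correct. When the objective is a probability, these features are the probabilities of certain test sets. Since the approximation has to be checked against every test set, one would like the test sets to be as simple as possible.

We study this question for the minimum risk problem of Riis and Schultz [9],
$$MRP(\mu)\qquad \varphi(\mu)=\min\{\mathcal Q(x,\mu):x\in X\},$$
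where
$$\mathcal Q(x,\mu)=\mu\big(\{(h,T):c^\top x+\Phi(h-Tx)>\phi\}\big)$$
and
$$\Phi(\tau)=\min\{q^\top y:Wy\ge\tau,\ y\in\mathbb R^{n_2}_+\}.$$
Here $\phi$ is a cost threshold, $W$ has $m$ rows, and $\mu$ is the joint distribution of the right-hand side $h\in\mathbb R^m$ and the technology matrix $T\in\mathbb R^{m\times n_1}$. Throughout, $X\subseteq\mathbb R^{n_1}$ is non-empty and compact. The localized optimal values of [9] are obtained by restricting $X$.

Let $\mathcal B_k$ be the family of intersections of at most $k$ closed halfspaces, which we call polyhedra with at most $k$ faces. Put
$$\alpha_k(\mu,\nu)=\sup\{|\mu(B)-\nu(B)|:B\in\mathcal B_k\}.$$
Under dual feasibility and complete recourse, Propositions 3.4 and 4.2 of [9] give
$$|\varphi(\mu)-\varphi(\nu)|\le\alpha_k(\mu,\nu)\tag{1.1}$$
for some $k$. The proof takes $k$ to be the number of dual vertices. This number is $2^m$ already for $\Phi(\tau)=\sum_i\max\{\tau_i,0\}$.

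Related discrepancy estimates were obtained by Schultz [11], Rachev and Römisch [8] and Schultz and Tiedemann [12]; see also the survey of Römisch [10]. In these estimates the class of test sets is chosen large enough to contain the polyhedra generated by the model. The choice of class matters in scenario reduction, as studied by Henrion, Küchler and Römisch [4, 5]. General comparisons with smaller classes, such as those of Niederreiter and Wills [7] for boxes, give Hölder estimates whose exponents deteriorate with the dimension.

For $k=1$ only one-dimensional projections are compared, so we are asking for a quantitative Cramér–Wold theorem. Hahn and Quinto [3] and Bobkov and Götze [2] bounded weak metrics by dimension-dependent powers of distances between projections. Zaitsev [14] showed that two planar distributions can have uniformly close projections although their distribution functions are far apart. We are not aware of an earlier determination of the sharp rate for polyhedral probabilities.

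In this paper we find the order of the modulus of continuity
$$\omega_k(\mu,\varepsilon)=\sup\{|\varphi(\mu)-\varphi(\nu)|:\alpha_k(\mu,\nu)\le\varepsilon\}$$
for every $k\ge1$. Let $r$, with $1\le r\le m$, be the dimension of the span of the dual feasible region. Let $\kappa(r,k)$ be the smallest even integer that is at least $\max\{r-k,0\}$. If $\varphi(\mu)<1$ and $\mu$ satisfies the moment and density assumptions (A3) and (A4) below, then
$$\omega_k(\mu,\varepsilon)\asymp\varepsilon\,(\log(1/\varepsilon))^{\kappa(r,k)}\qquad\text{as }\varepsilon\downarrow0.\tag{1.2}$$
The implied constants depend on the problem and on $\mu$. Thus fewer than $r$ faces never give a Lipschitz estimate at such a distribution, while halfspaces alone give one up to logarithmic factors. The exponent is always even. For $r=4$ and $k=1,2,3,4$ it equals $4,2,2,0$.

Section 2 collects the tools we need. Section 3 gives upper bounds for the recourse function, and Section 4 constructs the perturbations used for the lower bounds. In Section 5 we prove (1.2). In Section 6 we show that, without regularity, fewer than $r$ faces give no rate at all. Section 7 concludes.

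# 2 Prerequisites

For a finite signed Borel measure $\sigma$ on a Euclidean space, put
$$[\sigma]_k=\sup\{|\sigma(B)|:B\in\mathcal B_k\},$$
so that $\alpha_k(\mu,\nu)=[\mu-\nu]_k$. The whole space belongs to $\mathcal B_k$. Affine preimages and sections of members of $\mathcal B_k$ are empty or again in $\mathcal B_k$. Hence $[\sigma]_k$ does not increase when we take an affine image of $\sigma$, or its product with a probability measure.

Let $g:\mathbb R\to\mathbb R$ be absolutely continuous, with $g(-\infty)=0$ and finite variation $V(g)=\int|g'|$. Fubini's theorem gives
$$\Big|\int g(u^\top z)\,\sigma(dz)\Big|=\Big|\int_{\mathbb R} g'(y)\,\sigma(\{z:u^\top z\ge y\})\,dy\Big|\le V(g)\,[\sigma]_1.\tag{2.1}$$

We shall apply this to two elementary integrals. For $0<\beta\le\beta'$,
$$\int_0^\infty\cos(\lambda y)\,\frac{e^{-\lambda\beta}-e^{-\lambda\beta'}}{\lambda}\,d\lambda=\frac12\log\frac{y^2+\beta'^2}{y^2+\beta^2},\tag{2.2}$$
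$$\int_0^\infty\sin(\lambda y)\,\frac{e^{-\lambda\beta}-e^{-\lambda\beta'}}{\lambda}\,d\lambda=\arctan\frac y\beta-\arctan\frac y{\beta'}=\int_\beta^{\beta'}\frac{y\,dt}{y^2+t^2}.\tag{2.3}$$
Both functions of $y$ vanish at $\pm\infty$. The variation of (2.2) is $2\log(\beta'/\beta)$. The variation of (2.3) is at most $2\min\{\pi,\log(\beta'/\beta)\}$, since each arctangent has variation $\pi$ and $y/(y^2+t^2)$ has variation $2/t$.

The next result is a version of a theorem of Varchenko and Gelfand [13] on the Heaviside functions of a hyperplane arrangement. We include the proof because we also need the identity on the hyperplanes.

**Proposition 2.1.** *Let $\ell_1,\dots,\ell_N$ be affine functions whose linear parts span a space of dimension at most $r$. Let $\chi_j$ be the indicator function of $\{\ell_j\le0\}$. Then there are coefficients $\gamma_J$ such that*
$$\prod_{j=1}^N\chi_j=\sum_{|J|\le r}\gamma_J\prod_{j\in J}\chi_j,\qquad\sum_J|\gamma_J|\le2^{(r+1)N}.$$

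*Proof.* Suppose that $|J|>r$. There are a non-empty set $I\subseteq J$ with $|I|\le r+1$ and non-zero numbers $\lambda_j$, $j\in I$, such that $\sum_{j\in I}\lambda_j\ell_j$ is a constant $a$. After a change of sign, either $a<0$, or $a=0$ and some $\lambda_j$ is positive. In both cases
$$\prod_{j\in I:\,\lambda_j>0}(1-\chi_j)\prod_{j\in I:\,\lambda_j<0}\chi_j=0$$
everywhere. Expand this identity and multiply by $\prod_{j\in J\setminus I}\chi_j$. This expresses $\prod_{j\in J}\chi_j$ as a signed sum of at most $2^{r+1}$ products over proper subsets of $J$. At most $N$ rounds of such substitutions give the result. □

# 3 Structural properties

We use the two basic assumptions of [9].

(A1) The set $D=\{u\in\mathbb R^m_+:W^\top u\le q\}$ is non-empty.

(A2) The system $Wy\ge\tau$, $y\ge0$, is feasible for every $\tau\in\mathbb R^m$.

Under these assumptions $D$ is a polytope, with vertices $d_1,\dots,d_N$ say, and $\Phi(\tau)=\max_jd_j^\top\tau$. We put
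$$r=\dim\operatorname{span}D.$$
Throughout we exclude the case $r=0$, in which $\Phi$ vanishes. If all components of $q$ are positive, then $D$ contains all sufficiently small non-negative vectors, and $r=m$.

For fixed $x$, the total cost is at most $\phi$ exactly when all the functions
$$\ell_j(h,T)=d_j^\top(h-Tx)+c^\top x-\phi,\qquad j=1,\dots,N,\tag{3.1}$$
are non-positive. Their linear parts span a space of dimension $r$.

**Proposition 3.1.** *Assume (A1) and (A2). For all $x$ and all distributions $\mu,\nu$,*
$$|\mathcal Q(x,\mu)-\mathcal Q(x,\nu)|\le2^{(r+1)N}\alpha_r(\mu,\nu).$$

*Proof.* Apply Proposition 2.1 to (3.1) and integrate against $\mu-\nu$. □

To go below $r$ faces we smooth the indicator functions. For $L\ge1$ put $\delta=e^{-L/2}$ and
$$s_L(y)=\frac2\pi\Big(\arctan\frac y\delta-\arctan(\delta y)\Big).$$
This function has the sign of $y$ and vanishes at $\pm\infty$. It satisfies $|s_L|\le1$ and $V(|s_L|)\le4$. Since $1-|s_L(y)|\le\delta/|y|+\delta|y|$ for $y\ne0$, we have
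$$1-|s_L(y)|\le2e^{-L/4}\qquad\text{for }e^{-L/4}\le|y|\le e^{L/4}.\tag{3.2}$$

As in Barron [1], we use the Fourier transform to write a function of several variables as a mixture of functions of one linear form. To obtain the sharp exponent, we integrate along each line through the origin before taking absolute values.

**Lemma 3.1.** *For every $p\ge1$ there is a constant $C_p$ such that, for all $L\ge1$ and all finite signed measures $\sigma$ on $\mathbb R^p$,*
$$\Big|\int\prod_{j=1}^ps_L(z_j)\,\sigma(dz)\Big|\le C_p\,L^{2\lfloor p/2\rfloor}\,[\sigma]_1.$$

*Proof.* Put $w(t)=e^{-\delta|t|}-e^{-|t|/\delta}$. By (2.3),
$$\prod_{j=1}^ps_L(z_j)=(\pi\mathrm i)^{-p}\int_{\mathbb R^p}e^{\mathrm i\,t^\top z}\prod_{j=1}^p\frac{w(t_j)}{t_j}\,dt.$$
The function $w(t)/t$ is integrable, which justifies the changes in the order of integration below.

Divide $\mathbb R^p$ into $p$ regions according to which $|t_j|$ is largest. By symmetry it suffices to treat the region where this is $|t_p|$. There we substitute $t=\lambda u$, with $\lambda\in\mathbb R$, $u_p=1$ and $(u_1,\dots,u_{p-1})\in[-1,1]^{p-1}$. Then
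$$\frac{dt}{t_1\cdots t_p}=(\operatorname{sgn}\lambda)^p\,\frac{d\lambda}{|\lambda|}\prod_{j<p}\frac{du_j}{u_j}.$$
Up to a factor of modulus $2\pi^{-p}$, the contribution of this region is therefore
$$\int_{[-1,1]^{p-1}}g_u(u^\top z)\prod_{j<p}\frac{du_j}{u_j},\qquad g_u(y)=\int_0^\infty\operatorname{cs}(\lambda y)\prod_{j=1}^pw(\lambda u_j)\,\frac{d\lambda}\lambda.\tag{3.3}$$
Here $\operatorname{cs}$ denotes the cosine for even $p$ and the sine for odd $p$.

Let $u_*=\min_j|u_j|$. In the product defining $g_u$, keep one factor with $|u_j|=u_*$ and multiply out the others. We obtain $2^{p-1}$ terms $\pm(e^{-\lambda\beta}-e^{-\lambda\beta'})$, each satisfying
$$\delta\sum_j|u_j|\le\beta\le\beta'\le\delta^{-1}\sum_j|u_j|,\qquad\beta'-\beta\le u_*/\delta.$$
Since $\beta\ge\delta$, it follows that $\log(\beta'/\beta)\le\min\{L,e^Lu_*\}$. Put $\Lambda=L$ for even $p$ and $\Lambda=\pi$ for odd $p$. The variation bounds for (2.2) and (2.3) give
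$$V(g_u)\le2^p\Lambda\min\{1,e^Lu_*\}\le2^p\Lambda\prod_{j<p}\min\{1,e^L|u_j|\}^{1/p}.$$
Moreover,
$$\int_{-1}^1\min\{1,e^L|v|\}^{1/p}\,\frac{dv}{|v|}=2(L+p).$$
By (2.1), the $\sigma$-integral of the first expression in (3.3) has absolute value at most $2^p\Lambda\,(2L+2p)^{p-1}[\sigma]_1$. The coefficient is of order $L^p$ for even $p$ and of order $L^{p-1}$ for odd $p$. □

**Lemma 3.2.** *Let $1\le k<p$ and $L\ge1$. Let $\mu,\nu$ be distributions on $\mathbb R^p$, and put $O=\{z:z\le0\}$. Then, with $C'_p$ depending only on $p$,*
$$|\mu(O)-\nu(O)|\le C'_p\,L^{\kappa(p,k)}\alpha_k(\mu,\nu)+\sum_{j=1}^p\int(1-|s_L(z_j)|)\,\mu(dz).$$

*Proof.* The indicator function of $O$ is the product of those of the sets $\{z_j\le0\}$. For $j=k,\dots,p$, replace the $j$th factor by $(1-s_L(z_j))/2$. All factors lie in $[0,1]$, so the pointwise error is at most $\frac12\sum_j(1-|s_L(z_j)|)$. By (2.1) applied to $|s_L|$, the integral of this error against $\mu+\nu$ is at most
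$$\sum_j\int(1-|s_L(z_j)|)\,\mu(dz)+2p\,\alpha_1(\mu,\nu).$$

Let $\sigma$ be the restriction of $\mu-\nu$ to $\{z_1\le0,\dots,z_{k-1}\le0\}$. Then $[\sigma]_1\le\alpha_k(\mu,\nu)$. It remains to bound the $\sigma$-integral of $\prod_{j\ge k}(1-s_L(z_j))/2$. Expand this product. The constant term contributes at most $[\sigma]_1$. Every other term has at most $p-k+1$ factors and is bounded by Lemma 3.1, applied to a coordinate projection of $\sigma$. Finally, $2\lfloor(p-k+1)/2\rfloor=\kappa(p,k)$. □

The smoothing error in Lemma 3.2 involves only $\mu$. We control it by the following assumption.

(A3) The distribution $\mu$ has a finite moment of some order $\theta\in(0,1]$. Under $\mu$, the variables $d_j^\top(h-Tx)$ with $x\in X$ and $d_j\ne0$ have densities bounded by a common constant $M$.

**Proposition 3.2.** *Assume (A1)–(A3) and let $k\ge1$. There is a constant $C$ such that*
$$\sup_{x\in X}|\mathcal Q(x,\mu)-\mathcal Q(x,\nu)|\le C\varepsilon\,(\log(1/\varepsilon))^{\kappa(r,k)}$$
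*for all $0<\varepsilon\le1/e$ and all distributions $\nu$ with $\alpha_k(\mu,\nu)\le\varepsilon$.*

*Proof.* If a random variable $Y$ has density at most $M$, then (3.2) and Markov's inequality give
$$\mathbb E(1-|s_L(Y)|)\le\big(2+2M+\mathbb E|Y|^\theta\big)e^{-\theta L/4}.\tag{3.4}$$
Take $L=(4/\theta)\log(1/\varepsilon)$. For the non-constant functions $Y=\ell_j(h,T)$ in (3.1), the right-hand side is $O(\varepsilon)$. This holds uniformly in $x$, since $X$ is compact.

Now apply Proposition 2.1 to (3.1). A constant function $\ell_j$ gives a factor that is identically zero or one, so only products involving non-constant functions need be considered. If $|J|\le k$, the integral of $\prod_{j\in J}\chi_j$ against $\mu-\nu$ is at most $\varepsilon$ in absolute value. If $k<|J|\le r$, apply Lemma 3.2 to the images of $\mu$ and $\nu$ under $(\ell_j)_{j\in J}$, and use $\kappa(|J|,k)\le\kappa(r,k)$. Summing over $J$ completes the proof. □

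# 4 Perturbations of small discrepancy

We now construct signed measures that give much more mass to a level set of $\Phi$ than to any polyhedron with fewer than $r$ faces.

For $L\ge1$, let $\sigma_L$ be the signed measure on $\mathbb R^r$ with density
$$\frac1{z_1z_2\cdots z_r}\quad\text{on }\{z:e^{-L}\le|z_i|\le1,\ i=1,\dots,r\}$$
and zero elsewhere. It has total mass zero and total variation $(2L)^r$, and it gives mass $L^r$ to the positive orthant.

At most points of the support, one term of a given affine function dominates all the others. The corresponding halfspace then depends on the sign of at most one coordinate. The masses cancel unless the halfspaces together depend on all $r$ signs. The next lemma bounds the volume of the region where they do.

**Lemma 4.1.** *There is a constant $C$, depending only on $r$, such that for all $k\ge1$ and $L\ge1$,*
$$[\sigma_L]_k\le C\,L^{r-\kappa(r,k)}.$$

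*Proof.* For $k\ge r$ this follows from the total variation, so let $k<r$. In this proof $C$ denotes constants depending only on $r$.

Almost everywhere, the indicator function of a closed halfspace equals $(1-\operatorname{sgn}\ell)/2$ for a non-constant affine function $\ell$. After expanding a product of such expressions, and recalling that $\sigma_L$ has total mass zero, it suffices to prove the following. For $1\le p\le k$ and non-constant affine functions $\ell_1,\dots,\ell_p$,
$$\Big|\int\prod_{j=1}^p\operatorname{sgn}\ell_j\,d\sigma_L\Big|\le CL^{p'},\qquad p'=\begin{cases}p&\text{if }r-p\text{ is even},\\p-1&\text{if }r-p\text{ is odd}.\end{cases}\tag{4.1}$$
Indeed, $r-p'$ is even and at least $r-k$, so that $p'\le r-\kappa(r,k)$.

Write $\ell_j(z)=a_{j0}+\sum_{i=1}^ra_{ji}z_i$. For $t\in[0,L]^r$ put $t_0=0$ and define
$$b_{ji}=|a_{ji}|e^{-t_i},\qquad f_j(\zeta_0,\dots,\zeta_r)=\operatorname{sgn}\sum_{i=0}^ra_{ji}\zeta_ie^{-t_i},\qquad\zeta_i\in\{-1,1\}.$$
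We discard the null set of $t$ for which one of these sums vanishes. Under the substitution $z_i=\zeta_ie^{-t_i}$, the integral in (4.1) becomes $\int_{[0,L]^r}G(t)\,dt$, where
$$G(t)=\sum_{\zeta\in\{-1,1\}^r}\zeta_1\cdots\zeta_r\prod_{j=1}^pf_j(1,\zeta).$$
Since $|G|\le2^r$, it is enough to show that $E=\{t:G(t)\ne0\}$ has volume at most $CL^{p'}$.

Call $i\in\{0,\dots,r\}$ *active for $j$* at $t$ if $f_j$ depends on $\zeta_i$. In that case $b_{ji}>0$, and for some choice of signs
$$\Big|\sum_{l\ne i}\pm b_{jl}\Big|\le b_{ji}.\tag{4.2}$$
Let $t\in E$. Each $i\ge1$ is active for some $j$, since otherwise summation over $\zeta_i$ gives $G(t)=0$. If $r-p$ is odd, then the index $0$ is also active for some $j$. Otherwise we would have $f_j(1,-\zeta)=-f_j(-1,\zeta)=-f_j(1,\zeta)$ for all $j$, and hence $G(t)=(-1)^{r+p}G(t)=-G(t)$. Accordingly, put $I=\{1,\dots,r\}$ if $r-p$ is even and $I=\{0,\dots,r\}$ if it is odd.

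For $t\in E$ define
$$\Delta(t)=\max\{\log(b_{jl}/b_{ji}):\ 1\le j\le p,\ i\text{ active for }j,\ b_{jl}>0\}\ge0.$$
For $n=0,1,\dots$, let $E_n=\{t\in E:n\le\Delta(t)<n+1\}$. We bound first the number of cubes of the unit grid that meet $E_n$, and then the volume of $E_n$ in each cube.

For $t\in E_n$, assign each $i\in I$ to some $j$ for which it is active. There are at most $p^{r+1}$ assignments, and we fix one. It divides $I$ into at most $p$ classes. If $i$ and $l$ are both assigned to $j$, then
$$\big|t_i-t_l+\log|a_{jl}/a_{ji}|\big|=|\log(b_{jl}/b_{ji})|<n+1.$$
In each class, the integer part of one coordinate can be chosen in at most $L+1$ ways. The integer part of each further coordinate of that class can then be chosen in at most $2n+5$ ways. For a class containing the index $0$ the first choice is absent, since $t_0=0$. Hence $E_n$ meets at most $C(n+1)^rL^{p'}$ cubes.

Next let $n\ge1$ and $t\in E_n$. There are $j$, an index $i$ active for $j$, and $l\ne i$ such that $b_{ji}\le e^{-n}b_{jl}$. By (4.2), for some choice of signs,
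$$R(t):=\frac1{b_{jl}}\sum_{l'\ne i,l}\pm b_{jl'}\in[1-e^{-n},1+e^{-n}].\tag{4.3}$$
There are at most $C$ choices of $j,i,l$ and the signs, and again we fix one. Let $v$ be the $l$th unit vector if $l\ge1$, and let $v=(-1,\dots,-1)$ if $l=0$. In both cases $R(t+\lambda v)=e^\lambda R(t)$. On each line in direction $v$, condition (4.3) therefore confines $\lambda$ to an interval of length at most
$$\log\frac{1+e^{-n}}{1-e^{-n}}\le3e^{-n}.$$
By Fubini's theorem, $E_n$ has volume at most $Ce^{-n}$ in each unit cube. This is trivially true for $n=0$ as well. Consequently
$$\operatorname{vol}(E)\le CL^{p'}\sum_{n\ge0}(n+1)^re^{-n},$$
which proves (4.1). □

To transfer $\sigma_L$ to an arbitrary recourse problem, we need a region in which a level set of $\Phi$ coincides with an orthant. Such a region exists even at a degenerate vertex. Call $z\in\mathbb R^m$ *$\eta$-graded* if
$$0<|z_i|\le\eta|z_{i-1}|\qquad\text{for }i=1,\dots,r,$$
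where $z_0=1$.

**Lemma 4.2.** *Assume (A1) and (A2), and let $K=\{\tau:\Phi(\tau)\le b\}$ be non-empty. There are an invertible affine map $\Theta:\mathbb R^m\to\mathbb R^m$ and a number $\eta>0$ such that, for every $\eta$-graded $z$,*
$$\Theta(z)\in K\iff z_1>0,\dots,z_r>0.$$

*Proof.* Since all $d_j$ are non-negative, $K-\mathbb R^m_+\subseteq K$, and so $K$ has interior points. Put $U=\operatorname{span}D$ and $K_0=K\cap U$. Then $K=K_0+U^\perp$. The polyhedron $K_0$ has dimension $r$. It contains no line, because the direction of such a line would lie in $U$ and be orthogonal to every $d_j$. Hence $K_0$ has a chain of faces
$$\{v\}=F_0\subset F_1\subset\dots\subset F_r=K_0,\qquad\dim F_i=i.$$
Choose $e_i$ with $v+e_i\in F_i\setminus F_{i-1}$. Then $e_1,\dots,e_r$ is a basis of $U$. Let $e_{r+1},\dots,e_m$ be a basis of $U^\perp$, and put $\Theta(z)=v+\sum_iz_ie_i$. Whether $\Theta(z)$ belongs to $K$ does not depend on $z_{r+1},\dots,z_m$.

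Let $z$ be $\eta$-graded with $\eta\le1/r$. If $z_1,\dots,z_r$ are positive, their sum is at most one. Then $v+\sum_{i\le r}z_ie_i\in K_0$ by convexity.

Suppose instead that $z_i<0$ for some $i\le r$. There is a linear functional $\psi_i$ such that $\psi_i(\tau-v)\ge0$ on $K_0$, with equality exactly on $F_{i-1}$. It vanishes at $e_1,\dots,e_{i-1}$ and is positive at $e_i$. Therefore
$$\psi_i\Big(\sum_{l\le r}z_le_l\Big)\le|z_i|\Big(-\psi_i(e_i)+\eta\sum_{i<l\le r}|\psi_i(e_l)|\Big).$$
For sufficiently small $\eta$ the bracket is negative for every $i$, and then $\Theta(z)\notin K$. □

**Proposition 4.1.** *Assume (A1) and (A2), and let $K=\{\tau:\Phi(\tau)\le b\}$ be non-empty. There are a closed ball $B_0\subseteq\mathbb R^m$ and constants $C_0,L_0\ge1$ with the following property. For every $L\ge L_0$ there is a signed measure $\rho_L$, supported in $B_0$, such that*

*(a) $\rho_L$ has total mass zero and total variation $(2L)^r$;*

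*(b) $\rho_L(K)=L^r$;*

*(c) $[\rho_L]_k\le C_0L^{r-\kappa(r,k)}$ for every $k\ge1$;*

*(d) $\rho_L$ has a density of absolute value at most $C_0e^{r(r+2)L}$.*

*Proof.* Take the product of $\sigma_L$ with the uniform distribution on $[0,1]^{m-r}$. Multiply the $i$th coordinate by $e^{-2iL}$ for $i=1,\dots,r$. The resulting measure has density $1/(z_1\cdots z_r)$ on the set
$$e^{-(2i+1)L}\le|z_i|\le e^{-2iL}\quad(i\le r),\qquad0\le z_i\le1\quad(i>r).$$
This set lies in $[-1,1]^m$, and all its points are $e^{-L}$-graded.

Let $\rho_L$ be the image of this measure under the map $\Theta$ of Lemma 4.2, and choose $L_0$ with $e^{-L_0}\le\eta$. Property (a) is inherited from $\sigma_L$. Property (b) follows from Lemma 4.2, and (c) from Lemma 4.1. Property (d) follows from $\sum_{i=1}^r(2i+1)=r(r+2)$. □

# 5 Stability

In order to add the perturbations of Section 4 to $\mu$, we need a positivity assumption. Let $\mu_2$ be the marginal distribution of $T$.

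(A4) The conditional distribution of $h$ given $T$ has a jointly measurable density $f(h,T)$, which is positive and continuous in $h$ for $\mu_2$-almost all $T$.

For example, (A3) and (A4) both hold if $(h,T)$ is jointly normal and the conditional covariance matrix of $h$ given $T$ is non-singular. The matrix $T$ may be deterministic. We can now prove the main result.

**Proposition 5.1.** *Assume (A1)–(A4) and $\varphi(\mu)<1$, and let $k\ge1$. There are constants $C_1,C_2>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$C_1\,\varepsilon\,(\log(1/\varepsilon))^{\kappa(r,k)}\le\omega_k(\mu,\varepsilon)\le C_2\,\varepsilon\,(\log(1/\varepsilon))^{\kappa(r,k)}.$$
*The lower bound does not require (A3). It is attained by distributions $\nu$ that leave the distribution of $T$ unchanged and satisfy $d\nu/d\mu=1+O(\sqrt\varepsilon)$ uniformly.*

*Proof.* The upper bound follows from Proposition 3.2.

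For the lower bound, write $\kappa=\kappa(r,k)$ and note that $\kappa\le r$. Let $x^*$ be optimal for $MRP(\mu)$. It exists because $X$ is compact and $\mathcal Q(\cdot,\mu)$ is lower semicontinuous [9, Proposition 3.1]. The set
$$K=\{\tau:\Phi(\tau)\le\phi-c^\top x^*\}$$
is non-empty since $\varphi(\mu)<1$, so Proposition 4.1 applies to it.

By (A4), $\min_{\tau\in B_0}f(\tau+Tx^*,T)$ is positive almost surely. Hence there are $f_0>0$ and a measurable set $A$ with $\mu_2(A)>0$ such that this minimum is at least $f_0$ for $T\in A$. Put
$$L=\frac{\log(1/\varepsilon)}{2r(r+2)},\qquad\gamma=\frac{\varepsilon}{C_0L^{r-\kappa}}.$$
For $\varepsilon$ so small that $L\ge L_0$, define
$$\nu(B)=\mu(B)+\gamma\int_A\rho_L\big(\{\tau:(\tau+Tx^*,T)\in B\}\big)\,\mu_2(dT).$$
By (d), the density of $\gamma\rho_L$ has absolute value at most $\varepsilon e^{r(r+2)L}=\sqrt\varepsilon$. Thus $|d\nu/d\mu-1|\le\sqrt\varepsilon/f_0$. Together with (a), this shows that for small $\varepsilon$ the measure $\nu$ is a probability measure with marginal $\mu_2$.

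If $B\in\mathcal B_k$, then each set inside the integral is empty or belongs to $\mathcal B_k$. Hence (c) gives $\alpha_k(\mu,\nu)\le\varepsilon$. Finally, (a) and (b) give
$$\varphi(\nu)\le\mathcal Q(x^*,\nu)=\varphi(\mu)-\gamma\,\mu_2(A)L^r=\varphi(\mu)-\frac{\mu_2(A)}{C_0}\,\varepsilon L^\kappa.$$
This is the required lower bound. □

The lower bound also holds when the perturbed distribution is required to have finite support. To see this, construct $\nu$ with $\varepsilon/2$ in place of $\varepsilon$ and sample from it. Since $\mathcal B_k$ is a Vapnik–Červonenkis class, the empirical measures converge almost surely to $\nu$ in $\alpha_k$; see [9, Section 4]. Their risks at $x^*$ converge to $\mathcal Q(x^*,\nu)$ by the law of large numbers.

For $k=1$ we obtain a statement about distribution functions, which we denote by $F_\mu$ and $F_\nu$. Note that $\alpha_1$ is the supremum of the Kolmogorov distances between one-dimensional projections.

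**Corollary 5.1.** *Let $\mu$ be a distribution on $\mathbb R^m$ with bounded one-dimensional marginal densities and a finite moment of some positive order. Then, as $\varepsilon\downarrow0$,*
$$\sup\{\|F_\mu-F_\nu\|_\infty:\alpha_1(\mu,\nu)\le\varepsilon\}=O\big(\varepsilon\,(\log(1/\varepsilon))^{2\lfloor m/2\rfloor}\big).$$
*If $\mu$ also has a positive continuous density, this order is exact.*

*Proof.* The upper bound is trivial for $m=1$, so let $m\ge2$. Let $Z$ have distribution $\mu$, with a finite moment of order $\theta\in(0,1]$. The sets $\{|z_j|\ge\varepsilon^{-1/\theta}\}$ have measure $O(\varepsilon)$ under $\mu$, and hence also under $\nu$. Up to an error $O(\varepsilon)$, it therefore suffices to compare $F_\mu(t)$ and $F_\nu(t)$ when $|t_j|\le\varepsilon^{-1/\theta}$ for all $j$. In that case $\mathbb E|Z_j-t_j|^\theta=O(1/\varepsilon)$. Translate by $t$ and apply Lemma 3.2 and (3.4) with $k=1$ and $L=(8/\theta)\log(1/\varepsilon)$. The bound follows because $\kappa(m,1)=2\lfloor m/2\rfloor$.

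For the lower bound, take $X=\{0\}$, $T=0$, $\phi=0$, $q=1$ and $W=(1,\dots,1)^\top$. Then $r=m$ and $\varphi(\mu)=1-F_\mu(0)<1$, and Proposition 5.1 applies. □

# 6 Stability without regularity assumptions

The estimate (1.1) holds for all pairs of distributions. We now determine which $k$ permit an estimate of this generality. Put
$$K^*=\{\tau:\Phi(\tau)\le\phi-\min_{x\in X}c^\top x\}.$$
If $K^*$ is empty, then $\mathcal Q$ is identically one. In the constructions below we take $T=0$ and regard the distributions as measures on $\mathbb R^m$. For such distributions $\varphi(\mu)=1-\mu(K^*)$.

First, absolute continuity of the right-hand side does not imply any rate when $k<r$.

**Proposition 6.1.** *Assume (A1), (A2), $K^*\ne\emptyset$ and $1\le k<r$. Let $g$ be a positive function with $g(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There is a compactly supported distribution $\mu$, with $T=0$ and $h$ absolutely continuous, such that*
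$$\limsup_{\varepsilon\downarrow0}\ \omega_k(\mu,\varepsilon)/g(\varepsilon)=\infty.$$

*Proof.* Apply Proposition 4.1 to $K^*$. Since $\kappa=\kappa(r,k)$ is positive, we can choose $L_n\ge L_0$ tending to infinity so fast that $\varepsilon_n=C_0L_n^{-\kappa}$ satisfies $g(\varepsilon_n)\le4^{-n}$. Put
$$\mu=\sum_{n\ge1}2^{-n}(2L_n)^{-r}|\rho_{L_n}|,\qquad\nu_n=\mu+2^{-n}(2L_n)^{-r}\rho_{L_n}.$$
These are absolutely continuous probability measures on $B_0$. We have $\alpha_k(\mu,\nu_n)\le\varepsilon_n$, whereas $\varphi(\mu)-\varphi(\nu_n)=2^{-n-r}$. □

For distributions with at most $S$ scenarios a Lipschitz estimate holds, but its constant must grow linearly with $S$. The construction uses the even and odd sign vectors, the standard pair of distributions with equal marginals on all proper subsets of the coordinates; compare Linial and Nisan [6]. For $r=2$ and $k=1$, the resulting instability is the phenomenon found by Zaitsev [14].

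**Proposition 6.2.** *Assume (A1), (A2), $K^*\ne\emptyset$ and $1\le k<r$.*

*(a) If $\mu$ and $\nu$ each have at most $S$ scenarios, then $|\varphi(\mu)-\varphi(\nu)|\le2S\,\alpha_k(\mu,\nu)$.*

*(b) For every $n\ge1$ there are distributions $\mu,\nu$, each with $2^{r-1}n$ equally likely scenarios, such that*
$$|\varphi(\mu)-\varphi(\nu)|=2^{1-r},\qquad\alpha_k(\mu,\nu)\le\frac kn\binom{r+1}2.$$

*Proof.* (a) Each atom of $\mu-\nu$ lies on a hyperplane containing no other atom. Its mass is the sum of the masses of the two closed halfspaces bounded by that hyperplane, and is therefore at most $2\alpha_1(\mu,\nu)$ in absolute value. There are at most $S$ atoms of each sign. Hence $|\mu(B)-\nu(B)|\le2S\alpha_1(\mu,\nu)$ for every Borel set $B$.

(b) Apply Lemma 4.2 to $K^*$, and decrease $\eta$ so that $\eta<r^{-2}$. Consider the points
$$\Theta(\zeta_1\eta^l,\zeta_2\eta^{2l},\dots,\zeta_r\eta^{rl},0,\dots,0),\qquad\zeta\in\{-1,1\}^r,\quad l=1,\dots,n.$$
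Let $\mu$ be uniform on those with $\zeta_1\cdots\zeta_r=1$, and let $\nu$ be uniform on the others. The arguments of $\Theta$ are $\eta$-graded, so $\mu(K^*)=2^{1-r}$ and $\nu(K^*)=0$.

At these points an affine function takes the form $a_0+\sum_ia_i\zeta_i\eta^{il}$. For any two non-zero terms, the ratio of their absolute values lies in $[1/r,r]$ for at most one $l$. Apart from at most $\binom{r+1}2$ values of $l$, either all terms vanish, or one of them exceeds the sum of the others in absolute value. The sign of the function then depends on at most one $\zeta_i$.

Consequently, apart from at most $k\binom{r+1}2$ values of $l$, membership in a given $B\in\mathcal B_k$ depends on at most $k<r$ signs. Conditionally on such an $l$, the set $B$ has the same probability under $\mu$ and $\nu$. Each exceptional value of $l$ contributes at most $1/n$ to $|\mu(B)-\nu(B)|$. □

Finally, we combine these results and examine the constant one in (1.1).

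**Proposition 6.3.** *Assume (A1), (A2) and $K^*\ne\emptyset$, and let $k\ge1$. There is a constant $C$ such that*
$$|\varphi(\mu)-\varphi(\nu)|\le C\alpha_k(\mu,\nu)\qquad\text{for all }\mu,\nu$$
*if and only if $k\ge r$. Any such constant satisfies $Ck\ge N^*$, where $N^*$ is the number of facets of $K^*$.*

*Proof.* The first statement follows from Propositions 3.1 and 6.2(b).

For the second, choose an $(m-1)$-dimensional ball in each facet of $K^*$. Let $\mu$ be the average of the uniform distributions on these balls, and let $\nu_t$ be its translate by $(t,\dots,t)$, where $t>0$. The outer facet normals are non-negative and non-zero, so $\mu(K^*)=1$ and $\nu_t(K^*)=0$.

The translation changes membership in $B\in\mathcal B_k$ only for points within distance $t\sqrt m$ of one of the bounding hyperplanes of $B$. Every hyperplane has $\mu$-measure at most $1/N^*$. Since the hyperplanes meeting a fixed closed ball form a compact family, these neighbourhoods have $\mu$-measure at most $1/N^*+o(1)$, uniformly as $t\downarrow0$. Thus $\limsup_{t\downarrow0}\alpha_k(\mu,\nu_t)\le k/N^*$. □

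For $\Phi(\tau)=\sum_i\max\{\tau_i,0\}$ and $\phi>\min_Xc^\top x$ we have $r=m$ and $N^*=2^m-1$. In this example a Lipschitz estimate requires exactly $m$ faces, and the constant one requires $2^m-1$.

# 7 Conclusions

We have determined how far the number of faces in the stability estimate of Riis and Schultz can be reduced. Unless the risk is identically one, the smallest number that gives a Lipschitz estimate for all distributions is the dimension $r$ of the span of the dual feasible region (Proposition 6.3).

With $k<r$ faces, at a distribution satisfying (A3) and (A4) with minimum risk below one, the loss is a factor of exact order $(\log(1/\varepsilon))^{2\lceil(r-k)/2\rceil}$ (Proposition 5.1). The case $k=1$ gives a sharp quantitative Cramér–Wold theorem (Corollary 5.1). For $k<r$, absolute continuity alone gives no rate, and for distributions with $S$ scenarios the best Lipschitz constant has order $S$ (Propositions 6.1 and 6.2).

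All these orders refer to a fixed problem. We have not determined the best dependence of the constants on $r$ and on the number of dual vertices.
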